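\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}
\newtheorem{remark}[definition]{Remark:}
\newtheorem{example}[definition]{Example:}
}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\bigskip}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fj}{\mathfrak{j}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}{\operatorname{int}}
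\newcommand{\rme}{\mathrm{e}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wG}{\widetilde{G}}
\newcommand{\wA}{\widetilde{\mathcal{A}}}

\begin{document}

\title{On the rigidity of the bounded orbits of a linear control system\\ with compact central subgroup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear control systems on connected Lie groups that have a common control range, have compact central subgroup and satisfy the Lie algebra rank condition. We show that the flows on the bounded orbits of two such systems are conjugate, by a homeomorphism that preserves the control, if and only if the systems are isomorphic modulo their largest hyperbolic ideals. This quotient is already determined by which controls of one period $\tau$ admit a $\tau$-periodic solution, provided that $\tau$ is large and avoids a discrete set. As consequences, we classify the full control flows of these systems under the same kind of conjugacy, and we prove that the bounded orbits are modelled in this way on a system with compact state space exactly when the product of the unstable and stable subgroups is a subgroup.
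\end{abstract}

\section{Introduction}

A control-affine system on a manifold $M$ is built from smooth vector fields $\XC,Y^1,\ldots,Y^m$ and consists of the equations
\begin{flalign*}
&&\dot{x}(t)=\XC(x(t))+\sum_{j=1}^m u_j(t)Y^j(x(t)), &&\hspace{-1cm}\left(\Sigma_M\right)
\end{flalign*}
one for each $u$ in the set $\UC$ of measurable functions $\R\to\Omega$. The control range $\Omega\subset\R^m$ is a compact convex neighborhood of the origin, and it will be the same for all systems. These equations combine into one dynamical system on $\UC\times M$, the control flow, which shifts $u$ and moves $x$ along its solution \cite{CK}. Two systems can then be compared through skew conjugacies, that is, topological conjugacies that leave the coordinate $u$ unchanged.

Under hyperbolicity, skew conjugacies preserve very little. A hyperbolic affine system on $\R^n$ is skew conjugate to its homogeneous part \cite{CS}, and Kawan \cite{Ka} gave hyperbolicity conditions under which the orbits lying in a chain control set form a graph over $\UC$.

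Our subject is the class of linear control systems on a connected Lie group $G$, for which $\XC$ generates a flow of automorphisms and the $Y^j$ are right-invariant. The drift defines unstable, central and stable subgroups $G^+$, $G^0$ and $G^-$. Hyperbolic drifts, without controls, were classified topologically in \cite{DSS}, where the controlled case is proposed as a problem. Beyond the hyperbolic case, it is the compactness of $G^0$ that governs the boundedness of periodic points, chain control sets and control sets \cite{ADper,DSchain,DSopen}. Ayala and Da Silva \cite{AD} studied systems having a bounded control set $\CC$ with the identity in its interior. They proved that $\overline{\CC}$ contains every bounded orbit, and that the set of pairs $(u,g)$ with bounded orbit, the lift of $\CC$, is homeomorphic to $\UC\times G^0$. If moreover $G^+G^-$ is a subgroup, they showed that the flow on the lift is skew conjugate to the control flow of a system on $G^0$, so that the stable and unstable directions disappear from it.

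This suggests a question. \emph{When $G^+G^-$ is not a subgroup, how much of the system can be recovered from the flow on the lift?} We answer it for all systems with compact $G^0$ that satisfy the Lie algebra rank condition, a class containing the one in \cite{AD}. Let $J$ be the connected subgroup associated with the largest ideal of $\fg$ contained in $\fg^+\oplus\fg^-$, and call the system induced on $G/J$ the reduced system. Our main result, Theorem \ref{main}, says that two systems of the class have skew conjugate lifts if and only if their reduced systems are isomorphic.

The theorem also shows that much less than the flow is needed. Fix a single period $\tau$, and record for each $\tau$-periodic control only whether it admits a $\tau$-periodic solution. If $\tau$ is large and avoids a discrete set, these yes-or-no data determine the reduced system among all systems of the class. The restrictions on $\tau$ depend only on the given system, and the discrete set is empty when $G$ is solvable. When the nilradical of $G$ has compact center, $J$ is trivial, and what is recovered is the group $G$ itself together with the drift and the control vectors.

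Three consequences follow for the same class. Skew conjugacies between the lifts of reduced systems are affine maps of the state space. The full control flows are classified up to skew conjugacy by the reduced system and the dimensions of $G^+$ and $G^-$, which answers the problem of \cite{DSS} in this setting. Finally, the subgroup hypothesis of \cite{AD} is necessary: without it, the lift is not skew conjugate to the control flow of any control-affine system on a compact manifold.

Section 2 collects the facts we use on dynamical subgroups and linear control systems, and then studies the lift, the reduced system and the periodic controls. Section 3 contains the main result and its consequences. It ends with examples, which show in particular that the restrictions on $\tau$ cannot be dropped, and with a comparison with earlier methods.

\subsection*{Notations}
Lie groups are real and finite dimensional, $e$ is the identity, $\fg=T_eG$, and $\rme^X=\exp X$. We write $Z(G)$ for the center of $G$, $N$ for its nilradical and $\fn$ for the Lie algebra of $N$. Bounded means relatively compact. Objects attached to a second group $G'$ carry a prime.

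\section{Preliminaries}

The first two subsections fix the terminology and state the known results on which we rely. The third contains auxiliary results that need no rank condition.

\subsection{Decomposition by a flow of automorphisms}

Let $\{\varphi_t\}_{t\in\R}$ be a one-parameter group of automorphisms of a connected Lie group $G$, and let $\DC$ be the derivation with $(d\varphi_t)_e=\rme^{t\DC}$. Grouping the generalized eigenspaces of $\DC$ by the sign of the real part of the eigenvalue gives subalgebras with $\fg=\fg^+\oplus\fg^0\oplus\fg^-$. The corresponding connected subgroups $G^+$, $G^0$ and $G^-$ are the {\bf unstable}, {\bf central} and {\bf stable} subgroups. We put $\fg^{+,-}=\fg^+\oplus\fg^-$ and $G^{+,-}=G^+G^-$. For the following facts see \cite[Proposition 2.9]{DS}, \cite[Section 2]{DSS} and \cite[Propositions 2.1 and 2.2]{AD}.

\begin{proposition}\label{decomp}
The subgroups $G^+,G^0,G^-$ are closed and $\varphi$-invariant, $G^0$ normalizes $G^\pm$, and $\exp:\fg^\pm\to G^\pm$ is a diffeomorphism. If $G^0$ is compact, then $\fg^{+,-}\subset\fn$ and the product map $G^-\times G^0\times G^+\to G$ is an analytic diffeomorphism.
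\end{proposition}

Suppose that $G^0$ is compact. The notation $g=akb$ will always mean that $a$, $k$ and $b$ belong to the stable, central and unstable subgroups, respectively. Since $G^0$ normalizes $G^-$, the product map $G^0\times G^-\times G^+\to G$ is also a diffeomorphism. The flow acts on each factor separately, and therefore
\begin{equation}\label{dyn}
\begin{array}{rcl}
\varphi_t(g)\to e\mbox{ as }t\to\pm\infty&\iff& g\in G^{\mp},\\[2pt]
\{\varphi_t(g):t\geq0\}\mbox{ is bounded}&\iff& g\in G^-G^0,\\[2pt]
\{\varphi_t(g):t\in\R\}\mbox{ is bounded}&\iff& g\in G^0.
\end{array}
\end{equation}
A one-parameter group of automorphisms of a compact connected group is inner. Hence there is a unique $X_0$ in the semisimple algebra $\fs=[\fg^0,\fg^0]$ such that
\begin{equation}\label{innerflow}
\varphi_t(k)=\rme^{tX_0}k\,\rme^{-tX_0}\qquad\mbox{for all }k\in G^0,\ t\in\R.
\end{equation}

\subsection{Linear control systems}

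A {\bf linear control system (LCS)} on $G$ has the form
\begin{flalign*}
&&\dot{g}(t)=\XC(g(t))+\sum_{j=1}^m u_j(t)Y^j(g(t)),\qquad u\in\UC, &&\hspace{-1cm}\left(\Sigma_G\right)
\end{flalign*}
where $\XC$ generates a flow of automorphisms $\varphi_t$ and the vectors $Y^j\in\fg$ are extended to right-invariant fields. Let $\phi_{t,u}(g)$ be the value at time $t$ of the solution starting at $g$. Solutions exist for all times and satisfy
\begin{equation}\label{transl}
\phi_{t,u}(gh)=\phi_{t,u}(g)\varphi_t(h).
\end{equation}
We give $\UC$ the weak$^*$ topology, in which it is compact and metrizable, and put $\theta_tu=u(\cdot+t)$. The {\bf control flow} $\Phi_t(u,g)=(\theta_tu,\phi_{t,u}(g))$ is continuous, as it is for every complete control-affine system \cite[Chapter 4]{CK}. If two controls agree on a right (left) half-line, the distance between their shifts tends to zero as $t\to+\infty$ ($t\to-\infty$).

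By (\ref{transl}), the reachable sets $\AC_t=\{\phi_{t,u}(e):u\in\UC\}$ satisfy
\begin{equation}\label{reach}
\AC_{s+t}=\AC_s\,\varphi_s(\AC_t)\qquad\mbox{and}\qquad e\in\AC_s\subset\AC_{s+t}\qquad(s,t>0).
\end{equation}
The {\bf Lie algebra rank condition (LARC)} holds if $\fg$ is the smallest $\DC$-invariant subalgebra containing $Y^1,\ldots,Y^m$. In this case every $\AC_s$ has nonempty interior, by the accessibility theorem \cite{SJ}. These sets shrink to $e$ as $s\to0$, and so
\begin{equation}\label{access}
e\in\overline{\inner\AC_t}\qquad\mbox{for every }t>0.
\end{equation}

A {\bf homomorphism} $\Sigma_G\to\Sigma_{G'}$ is a Lie group homomorphism $F:G\to G'$ such that $F\circ\varphi_t=\varphi'_t\circ F$ and $(dF)_eY^j=Y'^j$ for all $t$ and $j$. It satisfies $F\circ\phi_{t,u}=\phi'_{t,u}\circ F$, and it is called an isomorphism if it is bijective. When both systems satisfy the LARC there is at most one homomorphism, and it is onto. For every closed normal $\varphi$-invariant subgroup $V$ there is an induced LCS on $G/V$. The projection is a homomorphism of systems and maps $G^+,G^0,G^-$ onto the corresponding subgroups of $G/V$.

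\begin{definition}
The {\bf lift} of $\Sigma_G$ is the $\Phi$-invariant set
$$\LC=\{(u,g)\in\UC\times G:\ \{\phi_{t,u}(g):t\in\R\}\mbox{ is bounded}\},$$
with fibers $\LC_u=\{g:(u,g)\in\LC\}$. A {\bf skew map} between invariant sets of two control flows is a continuous map of the form $(u,g)\mapsto(u,\psi_u(g))$ that commutes with the flows. A {\bf skew conjugacy} is a skew map that is a homeomorphism.
\end{definition}

The standing hypotheses of \cite{AD} are that $G^0$ is compact and that $e$ is an interior point of a control set $\CC$, that is, of a maximal region of approximate controllability. They imply the LARC. Under them, \cite[Theorem 3.4]{AD} identifies $\LC$ with the set $L(\CC)$ of pairs whose orbit stays in $\overline{\CC}$. Everything below thus applies to $L(\CC)$.

\subsection{Some auxiliary results}

In this subsection $G^0$ is compact. We begin with the description of the lift obtained in \cite[Section 3]{AD}; see also the boundedness results in \cite{ADper,DSchain}. We need it without any assumption on control sets, so we include a proof.

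\begin{proposition}\label{lift}
The lift $\LC$ is compact, and each fiber $\LC_u$ is a single coset $gG^0$.
\end{proposition}

\begin{proof}
By (\ref{transl}), $\phi_{t,u}(g)^{-1}\phi_{t,u}(h)=\varphi_t(g^{-1}h)$, so (\ref{dyn}) shows that a nonempty fiber is one coset. It suffices to find a compact set $B\subset G$ such that every control has a solution lying entirely in $B$. Indeed, $\LC$ is then the closed set of pairs whose orbit lies in $BG^0$.

We use induction on $\dim G$, the case $G=G^0$ being trivial. If $G\neq G^0$, then $\fn\neq0$, and its center $\fz$ is a nonzero $\DC$-invariant ideal. Write $\fz=\fz^+\oplus\fz^0\oplus\fz^-$ with $\fz^*=\fz\cap\fg^*$. Each summand is an ideal of $\fg$, because $\fg=\fn+\fg^0$. Choose a nonzero summand and let $V$ be the closure of its exponential. The inductive hypothesis gives a compact set $\bar B$ for the system on $G/V$. If $V\subset G^0$, take for $B$ the preimage of $\bar B$.

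Otherwise, after reversing time if necessary, $V=\exp\fz^-$, a closed vector subgroup. Fix $T>0$ with $\|\rme^{T\DC}|_{\fz^-}\|\leq1/2$, and a compact set $B_1\subset G$ whose projection contains $\bar B$. Given $u$, take a solution $\bar g(t)$ in $\bar B$ and points $q_n\in B_1$ above $\bar g(nT)$, $n\in\Z$. Then
$$\phi_{T,\theta_{nT}u}(q_n)=q_{n+1}\rme^{W_n},\qquad W_n\in\fz^-,\quad |W_n|\leq R,$$
where, by compactness, $R$ is independent of $n$ and $u$. The vectors $X_n=\sum_{i\geq0}\rme^{iT\DC}W_{n-1-i}$ satisfy $|X_n|\leq2R$ and $X_{n+1}=W_n+\rme^{T\DC}X_n$. By (\ref{transl}), the points $q_n\rme^{X_n}$ are the values at the times $nT$ of a single solution. They lie in a compact set independent of $u$, and hence so does the whole solution.
\end{proof}

\begin{remark}\label{homoclinic}
Bounded solutions for compactly supported controls are explicit. Suppose that $u$ vanishes outside $[r,r+t]$ and steers $e$ to $akb$ during this interval. By (\ref{transl}), the solution with value $\varphi_{-t}(b)^{-1}$ at time $r$ has value $ak$ at time $r+t$. It is bounded, by (\ref{dyn}), and it tends to $e$ in the past.
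\end{remark}

Next we isolate the part of the system that the lift does not see.

\begin{definition}
An ideal of $\fg$ is {\bf hyperbolic} if it is contained in $\fg^{+,-}$. We denote by $\fj$ the sum of all hyperbolic ideals and by $J$ the associated connected subgroup. The system $\Sigma_G$ is {\bf reduced} if $\fj=0$.
\end{definition}

\begin{proposition}\label{reduction}
The subgroup $J$ is closed, normal and $\varphi$-invariant, and $J\cap G^0=\{e\}$. Moreover:
\begin{enumerate}
\item The system $\Sigma_{G/J}$ is reduced, and $(u,g)\mapsto(u,gJ)$ is a skew conjugacy from $\LC$ onto the lift of $\Sigma_{G/J}$;
\item $\Sigma_G$ is reduced if and only if $Z(N)$ is compact.
\end{enumerate}
\end{proposition}

\begin{proof}
The automorphisms $\rme^{t\DC}$ permute the hyperbolic ideals, so $\fj$ is $\DC$-invariant. Proposition \ref{decomp}, applied to the Lie group $J$, whose central subgroup is trivial, gives $J=\exp(\fj\cap\fg^-)\exp(\fj\cap\fg^+)$. Applied to $G$, it shows that this set is closed and meets $G^0$ only in $e$.

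1. The preimage of a hyperbolic ideal of $\fg/\fj$ is hyperbolic, so the quotient is reduced. The projection takes bounded orbits to bounded orbits and maps $G^0$ isomorphically onto the central subgroup of $G/J$. By Proposition \ref{lift}, it induces a continuous bijection between the compact lifts.

2. In the notation of the previous proof, $\fz^\pm\subset\fj$. On the other hand $\fj\subset\fn$, and a nonzero ideal of a nilpotent algebra meets its center. Hence $\fj=0$ if and only if $\fz=\fz^0$. The closed subgroup $Z(N)=\exp\fz$ lies in $G^0$ when $\fz=\fz^0$, and it contains a nontrivial closed vector subgroup otherwise.
\end{proof}

We call $\Sigma_{G/J}$ the {\bf reduced system} of $\Sigma_G$. To recover it we will use, for $\tau>0$, the set
$$\PC_\tau(\Sigma_G)=\{u\in\UC:\ \theta_\tau u=u\ \mbox{ and }\ \phi_{\tau,u}(g)=g\mbox{ for some }g\in G\}.$$
This is the projection to $\UC$ of the fixed points of $\Phi_\tau$, all of which belong to $\LC$. Consequently,
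\begin{equation}\label{monotone}
\mbox{if there is a skew map }\LC\to\LC',\mbox{ then }\PC_\tau(\Sigma_G)\subset\PC_\tau(\Sigma_{G'})\mbox{ for all }\tau>0.
\end{equation}
In particular $\PC_\tau(\Sigma_G)=\PC_\tau(\Sigma_{G/J})$.

As in \cite[Section 2.3]{AD}, consider the map $f_\tau(g)=g\varphi_\tau(g)^{-1}$. Its image is the orbit of $e$ under the {\bf twisted conjugations} $g\mapsto xg\varphi_\tau(x)^{-1}$, $x\in G$. By (\ref{transl}), a $\tau$-periodic control satisfies
\begin{equation}\label{criterion}
u\in\PC_\tau(\Sigma_G)\iff\phi_{\tau,u}(e)\in f_\tau(G).
\end{equation}
Let $K$ be the simply connected group with Lie algebra $\fs$. It is compact and has finite center. With $X_0$ as in (\ref{innerflow}), define the set of {\bf exceptional periods} by
$$E=\left\{\tau>0:\ y\,\rme^{\tau X_0}y^{-1}\rme^{-\tau X_0}\in Z(K)\setminus\{e\}\mbox{ for some }y\in K\right\}.$$
It is empty if $X_0=0$, and in particular if $G$ is solvable. The next lemma shows that $f_\tau(G)$ contains very few normal subgroups of $G^0$.

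\begin{lemma}\label{twisted}
The set $E$ has finitely many points in each bounded interval, and for every $\tau>0$:
\begin{enumerate}
\item $f_\tau(G)\cap G^0=f_\tau(G^0)$;
\item If $\fk$ is a $\DC$-invariant ideal of $\fg$ and $\rme^X\in f_\tau(G)$ for all small $X\in\fk\cap\fg^0$, then $\fk\subset\fj$;
\item If $\tau\notin E$, then $f_\tau(G)\cap Z(G^0)=\{e\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $w\in Z(K)\setminus\{e\}$ choose an irreducible complex representation of $K$ in which $w$ acts as a scalar different from $1$, and let $\chi_w$ be its character. If $y\,\rme^{\tau X_0}y^{-1}=w\,\rme^{\tau X_0}$, then $\chi_w(\rme^{\tau X_0})=0$. Thus $E$ is contained in the union of the zero sets of finitely many analytic functions on $\R$, none of which vanishes at $0$.

1. Suppose that $f_\tau(g)=h\in G^0$, and write $g=kab$ with $k\in G^0$, $a\in G^-$, $b\in G^+$. Then $kab=h\varphi_\tau(k)\varphi_\tau(a)\varphi_\tau(b)$. Uniqueness of the factors gives $k=h\varphi_\tau(k)$, that is, $h=f_\tau(k)$.

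2. The set $f_\tau(G^0)$ is an orbit of a compact group. It is therefore an embedded submanifold, and its tangent space at $e$ is $(I-\rme^{\tau\DC})\fg^0\subset[X_0,\fg^0]$. By item 1, $\fk\cap\fg^0\subset[X_0,\fg^0]$. Fix an invariant inner product on $\fg^0$ and a maximal abelian subalgebra $\ft\subset\fg^0$ containing $X_0$. Then $[X_0,\fg^0]$ is orthogonal to $\ft$. Being $\Ad(G^0)$-invariant, $\fk\cap\fg^0$ is orthogonal to all the conjugates of $\ft$, and these cover $\fg^0$. So $\fk\cap\fg^0=0$, and $\DC$-invariance gives $\fk\subset\fg^{+,-}$.

3. Let $z\in f_\tau(G)\cap Z(G^0)$. By item 1 and (\ref{innerflow}), $z=k\,\rme^{\tau X_0}k^{-1}\rme^{-\tau X_0}$ for some $k\in G^0$. The natural homomorphism $q:K\to G^0$ satisfies $G^0=Z(G^0)q(K)$, so we may assume that $k=q(y)$. Then $z=q(w)$, where $w=y\,\rme^{\tau X_0}y^{-1}\rme^{-\tau X_0}\in K$. Since $\Ad(w)=\Ad(z)|_{\fs}$ is the identity, $w$ is central. As $\tau\notin E$, we get $w=e$.
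\end{proof}

\section{The main result and its consequences}

From now on, $\Sigma_G$ and $\Sigma_{G'}$ are LCSs on connected Lie groups, with the same control range, that have compact central subgroups and satisfy the LARC. Their reduced systems inherit these properties.

\subsection{The main result}

We first construct a supply of periodic controls. To detect the global structure of $G$, and not only its Lie algebra, we work on the universal covering $p:\wG\to G$. The data $\DC,Y^1,\ldots,Y^m$ define a LCS on $\wG$ that satisfies the LARC, and $p$ is a homomorphism of systems. We write $\wA_t$ for its reachable sets and keep the notation $\varphi_t$ for the flow of its drift.

By Proposition \ref{decomp}, the inclusion $G^0\subset G$ is a homotopy equivalence. Hence $p^{-1}(G^0)$ is connected and equals $\wG^0$, which may be noncompact. The kernel $\Gamma$ of $p$ is contained in $\wG^0$, central in $\wG$, and finitely generated. Define
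$$S=\left\{k\in\wG^0:\ akb\in\inner\wA_t\ \mbox{ for some }a\in\wG^-,\ b\in\wG^+,\ t>0\right\}.$$
In view of Remark \ref{homoclinic}, the elements of $S$ are central displacements produced by compactly supported controls.

\begin{proposition}\label{semigroup}
The set $S$ is an open subsemigroup of $\wG^0$, $p(S)=G^0$, and $S\cap\Gamma$ generates $\Gamma$.
\end{proposition}

\begin{proof}
Openness is clear. Since $\wG^-\wG^0\wG^+$ is a neighborhood of $e$, (\ref{access}) shows that $S\neq\emptyset$.

Let $g_i=a_ik_ib_i\in\inner\wA_t$ for $i=1,2$; by (\ref{reach}) we may use the same $t$ for both. By (\ref{innerflow}), the maps $\rme^{s\DC}|_{\fg^0}$ lie in a compact group, so there are $s_n\to+\infty$ with $\rme^{-s_n\DC}|_{\fg^0}\to I$. As $k_2$ is a product of exponentials of elements of $\fg^0$, we have $\varphi_{-s_n}(k_2)\to k_2$. Therefore
$$g_{1,n}:=g_1\varphi_{s_n}(a_2)^{-1}\to g_1\qquad\mbox{and}\qquad g_{2,n}:=a_2\,\varphi_{-s_n}(b_1^{-1}k_2)\,b_2\to g_2.$$
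For large $n$ we have $g_{1,n}\in\inner\wA_{s_n}$ and $g_{2,n}\in\wA_t$, and (\ref{reach}) gives
$$a_1\,k_1k_2\,\varphi_{s_n}(b_2)=g_{1,n}\,\varphi_{s_n}(g_{2,n})\in\inner\wA_{s_n+t}.$$
Thus $k_1k_2\in S$.

The closure of $p(S)$ is a closed subsemigroup of a compact group, hence a subgroup. It has interior points, so it equals $G^0$. For any $k\in G^0$, the open dense sets $p(S)$ and $k\,p(S)^{-1}$ then intersect, and $k\in p(S)p(S)\subset p(S)$.

Let $\Gamma_1$ be the group generated by $S\cap\Gamma$. It is central, so $S\Gamma_1$ is an open semigroup. Given $s\in S$, choose $s'\in S$ with $p(s')=p(s)^{-1}$. Then $ss'\in S\cap\Gamma$ and $s^{-1}=s'(ss')^{-1}\in S\Gamma_1$. So $S\Gamma_1$ is an open subgroup of the connected group $\wG^0$, and $S\Gamma_1=\wG^0$. If $\gamma\in\Gamma$ is written as $s\gamma_1$ with $s\in S$ and $\gamma_1\in\Gamma_1$, then $s\in S\cap\Gamma$, and $\gamma\in\Gamma_1$.
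\end{proof}

The next lemma turns these displacements into periodic ones, for every sufficiently large period.

\begin{lemma}\label{closing}
There are numbers $0<t_0<\tau_0$ and a compact set $Q\subset\wG^0$ such that $p(Q)=G^0$, $Q\cap\Gamma$ generates $\Gamma$, and
$$\mbox{for all }k\in Q\mbox{ and }\tau\geq\tau_0\mbox{ there is }x\in\wG\mbox{ with }\ xk\varphi_\tau(x)^{-1}\in\inner\wA_{t_0}.$$
\end{lemma}

\begin{proof}
Every point of $S$ has a compact neighborhood $W$ in $\wG^0$ such that $aWb\subset\inner\wA_t$ for some $a\in\wG^-$, $b\in\wG^+$ and $t>0$. For $x_\tau=a\,\varphi_{-\tau}(b)^{-1}$ we have
$$x_\tau\,k\,\varphi_\tau(x_\tau)^{-1}=a\,\varphi_{-\tau}(b)^{-1}\,k\,b\,\varphi_\tau(a)^{-1}\longrightarrow akb\qquad\mbox{as }\tau\to+\infty,$$
uniformly in $k\in W$. The left-hand side thus belongs to $\inner\wA_t$ for all $k\in W$ once $\tau$ is large.

By Proposition \ref{semigroup}, the compactness of $G^0$ and the finite generation of $\Gamma$, some finite union $Q$ of such neighborhoods projects onto $G^0$ and contains a generating set of $\Gamma$. Take for $t_0$ the largest of the corresponding times $t$, and take $\tau_0>t_0$ large enough for all of these neighborhoods.
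\end{proof}

We now compare two systems at the level of Lie algebras, by driving both with the same control.

\begin{proposition}\label{algebra}
Assume that $\Sigma_{G'}$ is reduced and that $f_\tau(G)\cap\inner\AC_t\neq\emptyset$, where $0<t<\tau$. If $\PC_\tau(\Sigma_G)\subset\PC_\tau(\Sigma_{G'})$, then there is a surjective Lie algebra homomorphism $\alpha:\fg\to\fg'$ such that $\alpha\DC=\DC'\alpha$ and $\alpha Y^j=Y'^j$ for all $j$.
\end{proposition}

\begin{proof}
Let $\fh$ be the smallest subalgebra of $\fg\oplus\fg'$ that is invariant under $\DC\oplus\DC'$ and contains the vectors $(Y^j,Y'^j)$. By the LARC, $\fh$ projects onto both factors. Let $H\subset G\times G'$ be the connected subgroup with Lie algebra $\fh$, endowed with its own Lie group topology. The product of the two systems restricts to a LCS on $H$ that satisfies the LARC. Its reachable sets are
$$\BC_s=\{(\phi_{s,u}(e),\phi'_{s,u}(e)):u\in\UC\},$$
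and their interiors will be taken in $H$. The subspace $\fk=\{X\in\fg':(0,X)\in\fh\}$ is a $\DC'$-invariant ideal of $\fg'$. It is enough to prove that $\fk=0$, since $\fh$ is then the graph of the required $\alpha$.

Fix $g\in f_\tau(G)\cap\inner\AC_t$. By (\ref{access}), there is $(g_2,g_2')\in\inner\BC_{\tau-t}$ so close to the identity that $g_1:=g\varphi_t(g_2)^{-1}\in\AC_t$. Choose $g_1'$ with $(g_1,g_1')\in\BC_t$ and put $g'=g_1'\varphi'_t(g_2')$. By (\ref{reach}), $(g,g')\in\inner\BC_\tau$.

It follows that $(g,\rme^Xg')\in\BC_\tau$ for all small $X\in\fk$. Take a control on $[0,\tau]$ that reaches this point, and extend it $\tau$-periodically. Because $g\in f_\tau(G)$, criterion (\ref{criterion}) places this control in $\PC_\tau(\Sigma_G)$, and hence in $\PC_\tau(\Sigma_{G'})$. Using (\ref{criterion}) again,
$$\rme^Xg'\in f'_\tau(G')\qquad\mbox{for all small }X\in\fk.$$
For $X=0$ this gives $g'=y\varphi'_\tau(y)^{-1}$ with $y\in G'$. Twisted conjugation by $y^{-1}$ now yields
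$$\rme^{\Ad(y^{-1})X}=y^{-1}\left(\rme^Xg'\right)\varphi'_\tau(y)\in f'_\tau(G')\qquad\mbox{for all small }X\in\fk.$$
Since $\Ad(y^{-1})\fk=\fk$, item 2 of Lemma \ref{twisted} applies, and $\fk\subset\fj'=0$.
\end{proof}

These three steps lead to the main theorem.

\begin{theorem}\label{main}
Let $\Sigma_G$ be a LCS with compact central subgroup that satisfies the LARC, and let $E$ be its set of exceptional periods. There is $\tau_0>0$ such that the following holds for every $\tau\in[\tau_0,+\infty)\setminus E$ and every LCS $\Sigma_{G'}$ that has the same control range, has compact central subgroup and satisfies the LARC.
\begin{enumerate}
\item These conditions are equivalent:
\begin{itemize}
\item[(a)] $\PC_\tau(\Sigma_G)\subset\PC_\tau(\Sigma_{G'})$;
\item[(b)] there is a skew map $\LC\to\LC'$;
\item[(c)] there is a homomorphism $\Sigma_{G/J}\to\Sigma_{G'/J'}$.
\end{itemize}
\item These conditions are equivalent:
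\begin{itemize}
\item[(a)] $\PC_\tau(\Sigma_G)=\PC_\tau(\Sigma_{G'})$;
\item[(b)] $\LC$ and $\LC'$ are skew conjugate;
\item[(c)] the reduced systems $\Sigma_{G/J}$ and $\Sigma_{G'/J'}$ are isomorphic.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{reduction}, passing to the reduced system preserves the sets $\PC_\tau$, the skew conjugacy class of the lift and the flow on the central subgroup, and hence also $E$. We may thus assume that both systems are reduced. Let $t_0$, $\tau_0$ and $Q$ be given by Lemma \ref{closing} for $\Sigma_G$.

In both items, (c) implies (b) through the map $(u,g)\mapsto(u,F(g))$, and (b) implies (a) by (\ref{monotone}). It remains to derive (c) from (a). Since $\wA_{t_0}\subset\wA_\tau$, for each $k\in Q$ there are $x_k\in\wG$ and a $\tau$-periodic control $u_k$ that steers the identity of $\wG$, in time $\tau$, to
\begin{equation}\label{uk}
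x_k\,k\,\varphi_\tau(x_k)^{-1}\in\inner\wA_{t_0}.
\end{equation}

1. Choose $k\in Q$ with $p(k)=e$. Applying the open map $p$ to (\ref{uk}) gives $f_\tau(G)\cap\inner\AC_{t_0}\neq\emptyset$. Proposition \ref{algebra} provides $\alpha:\fg\to\fg'$, which integrates to a surjective homomorphism of systems $\widetilde F:\wG\to G'$.

We claim that $E'\subset E$, so that $\tau\notin E'$. Indeed, $\alpha$ maps $\fg^0$ onto $\fg'^0$ and $\fs$ onto $\fs'$, and $\alpha X_0=X_0'$ by the uniqueness in (\ref{innerflow}). Since $\fs$ is semisimple, $K$ splits as $K'\times K''$, with $X_0'$ as the first component of $X_0$. If $y'\in K'$ exhibits a period as an element of $E'$, then $(y',e)$ exhibits it as an element of $E$.

Let $\gamma\in Q\cap\Gamma$. Projecting (\ref{uk}) by $p$ and using (\ref{criterion}), we get $u_\gamma\in\PC_\tau(\Sigma_G)\subset\PC_\tau(\Sigma_{G'})$. Projecting it by $\widetilde F$, we conclude that a twisted conjugate of $\widetilde F(\gamma)$ belongs to $f'_\tau(G')$, and then so does $\widetilde F(\gamma)$. This element lies in $G'^0$, and it is central because $\widetilde F$ is onto. By item 3 of Lemma \ref{twisted}, $\widetilde F(\gamma)=e$. As $Q\cap\Gamma$ generates $\Gamma$, the map $\widetilde F$ descends to a homomorphism $F:\Sigma_G\to\Sigma_{G'}$.

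2. Let $F$ be given by item 1. We must show that it is injective. Given $h\in G^0\cap\ker F$, choose $k\in Q$ with $p(k)=h$. Projecting (\ref{uk}) by $F\circ p$ shows that $u_k\in\PC_\tau(\Sigma_{G'})=\PC_\tau(\Sigma_G)$. Projecting it by $p$ then shows that $h\in f_\tau(G)$. Therefore
\begin{equation}\label{kernel}
G^0\cap\ker F\subset f_\tau(G).
\end{equation}
By item 2 of Lemma \ref{twisted}, $\ker(dF)_e\subset\fj=0$. So $\ker F$ is a discrete normal subgroup, and hence central. Being discrete and $\varphi$-invariant, it consists of fixed points of $\varphi$, and by (\ref{dyn}) it lies in $G^0$. Now (\ref{kernel}) and item 3 of Lemma \ref{twisted} give $\ker F=\{e\}$.
\end{proof}

By item 2 of Proposition \ref{reduction}, if the nilradicals of $G$ and $G'$ have compact centers, then condition 2(c) says that $\Sigma_G$ and $\Sigma_{G'}$ themselves are isomorphic.

\subsection{Consequences of the main result}

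The maps $\psi_u$ that make up a skew map are only assumed continuous, and they may depend on the entire past and future of $u$. Our first consequence is that, for a reduced target, they are all restrictions of one affine map.

\begin{theorem}\label{affine}
If $\Sigma_{G'}$ is reduced, the skew maps $\LC\to\LC'$ are exactly the maps
$$(u,g)\mapsto(u,F(g)c),$$
where $F:\Sigma_G\to\Sigma_{G'}$ is a homomorphism and $c$ is a zero of $\XC'$. If $\Sigma_G$ is also reduced and the map is a skew conjugacy, then $F$ is an isomorphism.
\end{theorem}

\begin{proof}
These maps are skew maps by (\ref{transl}). Conversely, let $(u,g)\mapsto(u,\psi_u(g))$ be a skew map. Theorem \ref{main} gives a homomorphism $F:\Sigma_G\to\Sigma_{G'}$. Both $F(g)$ and $\psi_u(g)$ belong to $\LC'_u$, so by Proposition \ref{lift} and (\ref{transl}) the continuous function
$$\sigma:\LC\to G'^0,\qquad\sigma(u,g)=F(g)^{-1}\psi_u(g),$$
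is well defined and satisfies $\sigma\circ\Phi_t=\varphi'_t\circ\sigma$. In particular, $c=\sigma(0,e)$ is a zero of $\XC'$. The function $\sigma$ is uniformly continuous, and by (\ref{innerflow}) the maps $\varphi'_t$ are isometries of a bi-invariant metric on $G'^0$. Hence $\sigma$ takes the same value at any two points whose orbits are asymptotic in the future or in the past.

Let $k\in G^0$. By Proposition \ref{semigroup}, some control $u$ vanishing outside an interval $[-t,0]$ steers $e$ to a point $akb$ during that interval. By Remark \ref{homoclinic}, $(u,ak)$ belongs to $\LC$. Its orbit is asymptotic to $(0,e)$ in the past and to the orbit of $(0,k)$ in the future. Thus $\sigma(0,k)=c$ for every $k\in G^0$.

Next let $(u,g)\in\LC$, with $u$ vanishing on a half-line $[t,+\infty)$. By (\ref{dyn}), $\phi_{t,u}(g)=ak\in G^-G^0$. The orbit of $(u,g)$ is then asymptotic in the future to that of $(0,\varphi_{-t}(k))$, and $\sigma(u,g)=c$.

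Such points are dense in $\LC$. Indeed, given any $(u,g)\in\LC$, let $u_n$ equal $u$ on $(-\infty,n)$ and $0$ elsewhere, and pick $g_n\in\LC_{u_n}$. By Proposition \ref{lift}, a subsequence of $(u_n,g_n)$ converges to $(u,gk^{-1})$ for some $k\in G^0$, and along it $(u_n,g_nk)\to(u,g)$. Therefore $\sigma\equiv c$.

The last assertion follows from item 2 of Theorem \ref{main} and the uniqueness of homomorphisms.
\end{proof}

The second consequence is the classification of the control flows on the whole state space.

\begin{theorem}\label{global}
The control flows on $\UC\times G$ and $\UC\times G'$ are skew conjugate if and only if the reduced systems are isomorphic, $\dim G^+=\dim G'^+$ and $\dim G^-=\dim G'^-$.
\end{theorem}

\begin{proof}
By Propositions \ref{decomp} and \ref{lift}, the map
$$\LC\times\fg^-\times\fg^+\to\UC\times G,\qquad((u,g),X,Z)\mapsto\left(u,g\,\rme^X\rme^Z\right),$$
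is a proper continuous bijection, and hence a homeomorphism. By (\ref{transl}), it conjugates $\Phi_t|_{\LC}\times\rme^{t\DC}|_{\fg^-}\times\rme^{t\DC}|_{\fg^+}$ to $\Phi_t$. Two contracting linear flows of the same dimension are topologically conjugate, and so are two expanding ones (see \cite[Lemma 3.1]{DSS}). Together with Theorem \ref{main}, this proves that the conditions are sufficient.

Conversely, a skew conjugacy $(u,g)\mapsto(u,\psi_u(g))$ preserves relative compactness of orbits, so it maps $\LC$ onto $\LC'$. By Theorem \ref{main}, the reduced systems are isomorphic. Moreover, $\psi_0$ conjugates $\varphi_t$ to $\varphi'_t$. So $c=\psi_0(e)$ is a fixed point of $\varphi'$, and (\ref{dyn}) gives $\psi_0(G^\pm)=G'^\pm c$. The dimensions agree by invariance of domain.
\end{proof}

The third consequence concerns the hypothesis of \cite[Theorem 3.5]{AD}. Under the assumptions of that paper, that theorem gives the implication from 1 to 3 below. We prove the converse, allowing nonlinear models.

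\begin{theorem}\label{converse}
The following conditions are equivalent:
\begin{enumerate}
\item $G^{+,-}$ is a subgroup of $G$;
\item $G/J$ is compact;
\item $\LC$ is skew conjugate to $\UC\times M$, endowed with the control flow of some control-affine system on a compact manifold $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $G^{+,-}$ is a closed submanifold with tangent space $\fg^{+,-}$ at $e$. If it is a subgroup, then $\fg^{+,-}$ is a subalgebra normalized by $\fg^0$. So $\fj=\fg^{+,-}$ and $G/J\cong G^0$. If $G/J$ is compact, then 3 holds with $M=G/J$, by Proposition \ref{reduction}.

Assume now that $(u,q)\mapsto(u,\psi_u(q))$ is a skew conjugacy $\UC\times M\to\LC$. If $u=v$ on $[0,+\infty)$, the orbits of $(u,q)$ and $(v,q)$ are asymptotic in the future. By uniform continuity so are their images, and (\ref{transl}) gives $\varphi_t(\psi_u(q)^{-1}\psi_v(q))\to e$ as $t\to+\infty$. The same reasoning applies to the past, and by (\ref{dyn})
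\begin{equation}\label{su}
\begin{array}{l}
u=v\mbox{ on }[0,+\infty)\ \Longrightarrow\ \psi_v(q)\in\psi_u(q)G^-,\\[2pt]
u=v\mbox{ on }(-\infty,0]\ \Longrightarrow\ \psi_v(q)\in\psi_u(q)G^+.
\end{array}
\end{equation}
Fix $q$ with $\psi_0(q)=e$, and take any two points $g_i=a_ik_ib_i\in\AC_1$. Let $u$ be supported in $[-1,0]$ and steer $e$ to $g_1$ there. Let $v$ be supported in $[0,1]$ and steer $e$ to $g_2$ there. By Remark \ref{homoclinic}, $\LC_u=a_1G^0$ and $\LC_v=\varphi_{-1}(b_2)^{-1}G^0$. Comparison with the zero control in (\ref{su}) gives $\psi_u(q)\in G^-$ and $\psi_v(q)\in G^+$, so
$$\psi_u(q)=a_1\qquad\mbox{and}\qquad\psi_v(q)=\varphi_{-1}(b_2)^{-1}.$$
The control $u+v\in\UC$ has the past of $u$ and the future of $v$. By (\ref{su}), $\psi_{u+v}(q)$ belongs to both $a_1G^+$ and $\varphi_{-1}(b_2)^{-1}G^-$, and therefore $\varphi_{-1}(b_2)\,a_1\in G^-G^+$.

The points $g_1$ and $g_2$ vary independently in a set with nonempty interior. So the analytic map that sends $(b,a)\in G^+\times G^-$ to the central factor of $ba$ equals $e$ on a nonempty open set, and hence everywhere. Thus $G^+G^-\subset G^-G^+$. Taking inverses gives the opposite inclusion, and $G^{+,-}$ is a subgroup.
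\end{proof}

On Heisenberg groups the invariant is a familiar object.

\begin{example}
Let $n\geq1$ and $G=\R^n\times\R^n\times\R/\Z$, with product
$$(x,y,z)(x',y',z')=(x+x',\,y+y',\,z+z'+\langle y,x'\rangle).$$
Take $\ell\in\R^m\setminus\{0\}$ and a controllable and observable triple $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{m\times n}$, where the eigenvalues of $A$ have negative real parts. Then
$$\dot x=Ax+Bu,\qquad\dot y=-A^{\top}y+C^{\top}u,\qquad\dot z=\langle\ell+Cx,u\rangle$$
is a LCS for which $G^0=Z(G)$ is a circle. The three blocks of its linearization at $e$ are controllable and have disjoint spectra. So the linearization is controllable, and the hypotheses of \cite{AD} hold. The system is reduced, and $G^{+,-}$ is not a subgroup.

Let $W(s)=C(sI-A)^{-1}B$. For $u(t)=\sum_kc_k\rme^{2\pi ikt/\tau}$, the first two equations have unique $\tau$-periodic solutions, and integrating the third gives
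$$u\in\PC_\tau(\Sigma_G)\iff\tau\Big(\langle\ell,c_0\rangle+\sum_{k\in\Z}c_k^*\,W(2\pi ik/\tau)\,c_k\Big)\in\Z.$$
By \cite{AD}, the lifts of all these systems are homeomorphic to $\UC\times\R/\Z$. Two of them are skew conjugate if and only if
$$(\ell',W')=\pm(\ell,W).$$
Indeed, this equality makes the sets $\PC_\tau$ coincide, and Theorem \ref{main} applies. Conversely, the theorem turns a skew conjugacy into an isomorphism. This acts on $\fg^0=\R$ by a sign and respects the three components of each $Y^j$. The central component of $Y^j$ is $\ell_j$, and the bracket of the unstable component of $Y^i$ with the stable component of $\rme^{t\DC}Y^j$ is $(C\rme^{tA}B)_{ij}\in\fg^0$. So $\ell$ and $W$ are multiplied by the same sign. The flow on the lift thus retains, up to sign, the whole transfer function, and with it the spectrum of $A$ and the dimension of $G$.
\end{example}

The restrictions on $\tau$ and the compactness of $G^0$ cannot be removed from Theorem \ref{main}.

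\begin{example}
In each case below, the two systems satisfy the LARC, have no nonzero hyperbolic ideal and are not isomorphic.
\begin{enumerate}
\item \emph{Short periods.} Let $\Omega=[-1,1]$. For $\tau<1$, the systems $\dot z=u$ and $\dot z=u/2$ on $\R/\Z$ have the same set $\PC_\tau$, formed by the $\tau$-periodic controls of mean zero.
\item \emph{Exceptional periods.} On $\mathrm{SU}(2)$, let $\varphi_t$ be conjugation by $\rme^{tX_0}$, with $X_0$ and $Y^1$ linearly independent. There are arbitrarily large $\tau$ with $\tr\rme^{\tau X_0}=0$. For these, $f_\tau(\mathrm{SU}(2))=\{g:\tr(g\,\rme^{\tau X_0})=0\}$ is invariant under $g\mapsto-g$. By (\ref{criterion}), this system and the one induced on $\mathrm{SO}(3)$ have the same set $\PC_\tau$.
\item \emph{Noncompact central subgroup.} For $\dot x=u$ on $\R$, and for $\dot x=u$, $\dot y=x$ on $\R^2$, every set $\PC_\tau$ consists of the $\tau$-periodic controls of mean zero.
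\end{enumerate}
\end{example}

\begin{remark}
Several ideas used above come from elsewhere. Obtaining a morphism as a graph inside a product system is the classical approach to the uniqueness of minimal realizations \cite{Su}. There one starts from equal input-output maps, while our systems have no output. The semigroup $S$ and Lemma \ref{closing} adapt the use of homoclinic orbits in the nonabelian Liv\v{s}ic theory of Parry \cite{Pa} and Schmidt \cite{Sc}, developed for Anosov flows by Ceki\'c and Lefeuvre \cite{CL}. Those works compare cocycles through their values, conjugacy classes or traces on periodic orbits of unbounded period, and recover the cocycle up to cohomology. Theorem \ref{main} uses one period, asks only whether the return map has a fixed point, and recovers the group $G/J$, including its directions transverse to the fibers of the lift. The four controls $0,u,v,u+v$ in the proof of Theorem \ref{converse} form a stable-unstable quadrilateral, as in Brin's work on compact group extensions \cite{Br}. All our conjugacies preserve the control, and we make no claim about those that do not.
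\end{remark}

\end{document}
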